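# How lopsided can an Euler-extrapolated splitting iteration be? The worst-case threshold and rate for a class of complex symmetric linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $W$ be real symmetric positive definite and $T$ real symmetric positive semi-definite. The lopsided modified Euler-extrapolated Hermitian and skew-Hermitian splitting (LME-HS) method for $(W+iT)x=b$ spends half of its steps on solves with $W$ alone. We ask how large this share can be if the other steps may use any preassigned rotation angles, and convergence is required whenever the spectrum of $W^{-1}T$ lies in a given interval $[\mu_{\min},\mu_{\max}]$. For every cycle with $p\ge0$ solves with $W$ and $q\ge1$ free angles, we determine the best worst-case contraction to within the factor $e$. This gives the exact threshold $s^*$ for the share, and we find an optimal distribution of the angles. For $\mu_{\min}=0$ and $\mu_{\max}\to\infty$ we prove $s^*-\frac12\sim0.3499\ldots\,\mu_{\max}^{-1/2}$. In the same limit, varying the LME-HS parameter raises the best worst-case rate per iteration from $4/\mu_{\max}$ to $2.198\ldots/\sqrt{\mu_{\max}}$.

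2020 Mathematics Subject Classification. **65F10**. 41A20, 31A15.
Keywords. complex symmetric matrix, lopsided splitting, convergence threshold, optimal parameters, Zolotarev problem.

## 1 Introduction

We study splitting iterations for

$$Ax\equiv(W+iT)x=b,\qquad x,b\in\mathbb C^n, \tag{1.1}$$

where $W,T\in\mathbb R^{n\times n}$ are symmetric, $W$ is positive definite and $T$ is positive semi-definite. The two matrices need not commute. Damped Helmholtz equations and frequency response problems give systems of this type.

Many solvers for (1.1) descend from the HSS iteration of Bai, Golub and Ng [1], among them the PMHSS method [2]. Li and Ma [3] rotate the system by a unimodular scalar before splitting it, which gives the E-HS method. The scale-splitting method [4] uses an equivalent step, and its two-step versions [5, 6] use two rotations. In the *lopsided* methods [7, 8], one half-step has no parameter; Xiao [9] gives recent variants. Xie and Li [10] combined the two ideas in the LME-HS method, which alternates a solve with $W$ and a rotated solve. Assuming $WT=TW$, they showed that a suitable angle makes it converge however large $T$ is.

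Solves with $W$ are attractive when $W$ has a fast solver, but on their own they diverge if $\rho(W^{-1}T)>1$. This suggests a question that we have not seen asked. *What share of the steps can be solves with $W$, and what is the best rate for a given share?*

We answer it for angles chosen in advance, in the worst case over all spectra in a given interval. Theorem 3.1 determines the optimal contraction of every finite cycle to within the factor $e$. Theorem 3.2 gives the threshold, and Theorem 3.3 gives asymptotically optimal angles. Theorems 3.2 and 3.4 together show that one half, the share used by LME-HS, is the largest share that works for every interval.

Without solves with $W$, our problem is Zolotarev's third problem, whose solution is classical; see [11], and [12] for circular arcs. Levin and Saff [13] and Batakci and Wilber [14] allow unequal numbers of free zeros and poles. Here a share of both the zeros and the poles is instead fixed, as the zeros are for incomplete polynomials [15]. Our lower bound and limiting distribution follow the method of Mhaskar and Saff [16]; see also [17]. That theory describes $N$th-root asymptotics. Our upper bound comes from a separate argument and is uniform in the cycle length, the share and the interval.

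Section 2 defines the cycles and Section 3 analyzes them. Section 4 works out an example in which the threshold is exactly $3/4$.

## 2 The lopsided E-HS cycles

Multiply (1.1) by $e^{-i\alpha}$, with $\alpha\in[0,\frac\pi2)$, and move the skew-Hermitian part to the right. This gives the step

$$(\cos\alpha\,W+\sin\alpha\,T)\,x^{\rm new}=i(\sin\alpha\,W-\cos\alpha\,T)\,x^{\rm old}+e^{-i\alpha}b, \tag{2.1}$$

whose coefficient matrix is positive definite. We call the step with $\alpha=0$ a *$W$-step*.

**Algorithm 2.1 (The $(p,q)$-cycle).** Fix integers $p\ge0$, $q\ge1$ and angles $\alpha_1,\dots,\alpha_q\in[0,\frac\pi2)$. Obtain $x^{(k+1)}$ from $x^{(k)}$ by performing, in any order, $p$ $W$-steps and the $q$ steps (2.1) with these angles.

We write $N=p+q$ and call $s=p/N$ the *share* of the cycle. LME-HS with parameter $\theta$ is the $(1,1)$-cycle with $\alpha_1=\frac\pi2-\theta$. A run of $q$ LME-HS iterations with varying parameters is a $(q,q)$-cycle.

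Put $a_j=\tan\alpha_j$. The iteration matrix is $Q=(-i)^Nr(W^{-1}T)$, where

$$r(\mu)=\mu^p\prod_{j=1}^q\frac{\mu-a_j}{1+a_j\mu},\qquad r(\tan\phi)=\tan^p\phi\,\prod_{j=1}^q\tan(\phi-\alpha_j). \tag{2.2}$$

The matrix $W^{-1}T$ is self-adjoint and positive semi-definite in the inner product $y^*Wx$. Hence $\|Q\|_W=\rho(Q)$ is the maximum of $|r|$ over the eigenvalues of $W^{-1}T$.

Fix $0\le\mu_{\min}<\mu_{\max}$, and write $\mu_{\min}=\tan\phi_0$ and $\mu_{\max}=\tan\Phi$. Call a system *admissible* if these eigenvalues lie in $[\mu_{\min},\mu_{\max}]$. Every point of the interval is realized by a scalar system. The best contraction that can be guaranteed for all admissible systems is therefore

$$Z_{p,q}=\inf_{\alpha_1,\dots,\alpha_q}\ \max_{\mu_{\min}\le\mu\le\mu_{\max}}|r(\mu)|.$$

## 3 Convergence analysis and optimal parameters

Let $F(\psi,k)=\int_0^\psi(1-k^2\sin^2y)^{-1/2}dy$ and $K(k)=F(\frac\pi2,k)$. For $c\in[0,\Phi)$ put

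$$\delta=\Phi-c,\qquad\psi=\arcsin\frac{\cos(\Phi+c)}{\cos\delta},$$

$$\kappa(c)=\frac{\pi K(\cos\delta)}{2K(\sin\delta)},\qquad\ell(c)=\frac{\pi F(\psi,\cos\delta)}{2K(\sin\delta)}.$$

The optimal rate per step will turn out to be

$$\gamma(s)=\min_{\phi_0\le c<\Phi}\big[(1-s)\kappa(c)+s\,\ell(c)\big],\qquad0\le s<1. \tag{3.1}$$

We use the classical formula

$$\frac1\pi\,{\rm p.v.}\!\int_{u_1}^{u_2}\frac{dv}{(u-v)\sqrt{(v-u_1)(u_2-v)}}=\begin{cases}0,&u_1<u<u_2,\\[2pt] \dfrac{\operatorname{sgn}(u-u_1)}{\sqrt{(u-u_1)(u-u_2)}},&u\notin[u_1,u_2].\end{cases} \tag{3.2}$$

**Lemma 3.1.** For $c\in[0,\Phi)$ let $S_c=[\tan c,\mu_{\max}]$, and define

$$d\sigma_c(\phi)=\frac{d\phi}{K(\sin\delta)\sqrt{\sin2(\phi-c)\,\sin2(\Phi-\phi)}},\qquad c<\phi<\Phi,$$

$$V_c(z)=\int\log\Big|\frac{z-\tan\phi}{1+z\tan\phi}\Big|\,d\sigma_c(\phi).$$

Then $\sigma_c$ is a probability measure, $V_c=-\kappa(c)$ on $S_c$, $V_c(0)=-\ell(c)$, and $|V_c|\le\kappa(c)$ on the Riemann sphere.

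*Proof.* In the variable $y=2\phi-c-\Phi\in(-\delta,\delta)$,

$$d\sigma_c=\frac{dy}{2K(\sin\delta)\sqrt{\sin^2\delta-\sin^2y}},$$

which has mass one. The density has only inverse square-root singularities, so $V_c$ is continuous on the sphere. It satisfies $V_c(-1/z)=-V_c(z)$ and is harmonic off $S_c\cup(-1/S_c)$.

For real $\omega$ put

$$g(\omega)=V_c\Big(\tan\frac{\omega+c+\Phi}2\Big)=\int\log\Big|\tan\frac{\omega-y}2\Big|\,d\sigma_c.$$

Then $g$ is even and $g(\omega+\pi)=-g(\omega)$, so $g(\frac\pi2)=0$. Differentiating and symmetrizing in $y$ gives

$$g'(\omega)={\rm p.v.}\!\int\frac{d\sigma_c}{\sin(\omega-y)}={\rm p.v.}\!\int\frac{\sin\omega\cos y\,d\sigma_c}{\sin^2\omega-\sin^2y}={\rm p.v.}\!\int\frac{\cos y\,d\sigma_c}{\sin\omega-\sin y}.$$

Apply (3.2) with $v=\sin y$. It shows that $g$ is constant on $[-\delta,\delta]$ and that

$$g(\omega)=-\frac{\pi}{2K(\sin\delta)}\int_\omega^{\pi/2}\frac{dy}{\sqrt{\sin^2y-\sin^2\delta}},\qquad\delta\le\omega\le\pi-\delta. \tag{3.3}$$

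Substitute $\cos y=\cos\delta\sin y'$. At $\omega=\delta$ the integral is $K(\cos\delta)$, and at $\omega=\Phi+c$ it is $F(\psi,\cos\delta)$. This gives the two stated values. The bound on $|V_c|$ follows from the maximum principle. Q.E.D.

In particular $\ell(c)=-\int\log\tan\phi\,d\sigma_c\to-\log\mu_{\max}$ as $c\to\Phi$, while $\kappa(c)$ increases to $\infty$. So the minimum in (3.1) exists. We also regard $\sigma_c$ as a measure on $S_c$ through $\mu=\tan\phi$.

**Lemma 3.2.** There are $\mu_{\min}=a_0<a_1<\dots<a_q<a_{q+1}=\mu_{\max}$ for which $|r|$ has the same maximum $\lambda$ on all $q+1$ intervals $[a_j,a_{j+1}]$. For any such choice, $\lambda=Z_{p,q}$.

*Proof.* The weakly ordered tuples form a simplex, with barycentric coordinates proportional to $a_{j+1}-a_j$. The functions $m_j=\max_{[a_j,a_{j+1}]}|r|$ are continuous on it, and $m_j=0$ exactly when $a_j=a_{j+1}$. Thus every point lies in one of the closed sets $\{m_j=\max_lm_l\}$ for which its $j$th coordinate is positive. By the Knaster–Kuratowski–Mazurkiewicz lemma, all these sets have a common point. There all $m_j$ are equal and positive.

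Suppose that another function $\tilde r$ of the form (2.2) has maximum modulus less than $\lambda$. Then $r-\tilde r$ has $q$ distinct positive zeros, and so does

$$P(\mu)=\prod_j(\mu-a_j)(1+\tilde a_j\mu)-\prod_j(\mu-\tilde a_j)(1+a_j\mu).$$

Since $\mu^{2q}P(-1/\mu)=\pm P(\mu)$, it also has $q$ negative zeros. Moreover $P(\pm i)=0$. As $\deg P\le2q$, we get $P\equiv0$ and $\tilde r=r$, a contradiction. Q.E.D.

**Theorem 3.1.** For all $0\le\mu_{\min}<\mu_{\max}$, $p\ge0$ and $q\ge1$,

$$e^{-N\gamma(p/N)}\ \le\ Z_{p,q}\ \le\ e\cdot e^{-N\gamma(p/N)}. \tag{3.4}$$

*Proof.* For any angles and any $c\in[\phi_0,\Phi)$, Lemma 3.1 gives

$$\int\log|r|\,d\sigma_c=pV_c(0)+\sum_{j=1}^qV_c(a_j)\ \ge\ -p\,\ell(c)-q\,\kappa(c), \tag{3.5}$$

with equality if all $a_j$ lie in $S_c$. This proves the lower bound.

For the upper bound take $r$ and $\lambda$ from Lemma 3.2. We find a $c$ for which the mean in (3.5) is within $1$ of $\log\lambda$.

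*Step 1) The critical points are real.* Rolle's theorem gives a critical point in $(a_j,a_{j+1})$ for $1\le j<q$. If $p\ge1$, there is another in $(0,a_1)$, and $0$ is critical with multiplicity $p-1$. In either case this makes $N-1$ critical points. Since $r(-1/z)=(-1)^N/r(z)$, their images under $z\mapsto-1/z$ give $N-1$ more. A rational function of degree $N$ has $2N-2$ critical points, so there are no others. All critical values are therefore real or infinite.

Let $\xi_j$ maximize $|r|$ on $[a_j,a_{j+1}]$. By this count, $\xi_q=\mu_{\max}$, and $r'$ has no zero in $I_j=(\xi_{j-1},\xi_j)$. Thus $r/\lambda$ maps each $I_j$ bijectively onto $(-1,1)$. Put $c=\arctan\xi_0$. The intervals $I_1,\dots,I_q$ cover $S_c$ up to finitely many points, and equality holds in (3.5).

*Step 2) A convex density.* Fix $j$, and let $\chi:(-1,1)\to I_j$ be the inverse of $r/\lambda$. Neither open half-plane contains a critical value. Hence $\chi$ extends to an injective holomorphic function on

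$$\Omega=\mathbb C\setminus\big((-\infty,-1]\cup[1,\infty)\big).$$

It commutes with conjugation. It is non-real at non-real points, because $r$ is real on the real line.

Put $f=\kappa(c)+V_c\circ\chi$. By Lemma 3.1, $f$ is continuous, bounded and non-negative on $\Omega$. It vanishes on $(-1,1)$, is harmonic elsewhere, and satisfies $f(\bar z)=f(z)$. In the upper half-plane it is therefore the Poisson integral of a bounded function $f^*\ge0$ that vanishes on $(-1,1)$.

The Riesz measure $\frac1{2\pi}\Delta f$ is the image of $\sigma_c|_{I_j}$ under $r/\lambda$, by conformal invariance. Its density is $1/\pi$ times the upward normal derivative of $f$, that is,

$$w(t)=\frac1{\pi^2}\int_{|v|>1}\frac{f^*(v)}{(v-t)^2}\,dv,\qquad-1<t<1.$$

This function is convex. Consequently $\tilde w(t)=w(t)+w(-t)$ is non-decreasing on $(0,1)$.

*Step 3) The mean loss is at most one.* The function $\log(1/t)-1$ has integral zero over $(0,1)$ and changes sign at $t=1/e$. Hence

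$$\int_{I_j}\Big(\log\frac\lambda{|r|}-1\Big)d\sigma_c=\int_0^1\Big(\log\frac1t-1\Big)\big(\tilde w(t)-\tilde w(1/e)\big)\,dt\le0.$$

Summing over $j$ and using the equality in (3.5), we obtain

$$\log\lambda\le1-p\,\ell(c)-q\,\kappa(c)\le1-N\gamma(p/N).$$

Q.E.D.

**Remark 3.1.** The constant $e$ cannot be replaced by a number below $2$. Indeed, $Z_{0,q}^2$ is at least the $q$th Zolotarev number of the pair $S_{\phi_0}$, $-1/S_{\phi_0}$, which is asymptotic to $4e^{-2q\gamma(0)}$ as $q\to\infty$; see [11]. Counting critical points as in Step 1 is a familiar device for extremal polynomials [18].

If $\mu_{\max}\le1$, then $\ell\ge0$, so $\gamma(s)>0$ for every $s<1$. Otherwise there is a threshold.

**Theorem 3.2.** Let $\mu_{\max}>1$, and put

$$R=\max_{\phi_0\le c<\Phi}\frac{-F(\psi,\cos\delta)}{K(\cos\delta)},\qquad s^*=\frac1{1+R}.$$

Then $\frac12<s^*<1$, and the following hold.

1) Let $s\in[0,1)$ be rational. Some cycle of share $s$ converges for every admissible system if and only if $s<s^*$.

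2) Consider any preassigned infinite sequence of steps (2.1). If the proportion of $W$-steps has upper limit greater than $s^*$, then the iterates are unbounded for some admissible scalar system.

*Proof.* The function being maximized is $-\ell/\kappa$. It is continuous, is positive for $c>\frac\pi2-\Phi$, and tends to $0$ as $c\to\Phi$. It is less than $1$ because $\psi>-\frac\pi2$. So the maximum exists and $0<R<1$. By (3.1), $\gamma(s)$ has the sign of $1-s-sR$, which is the sign of $s^*-s$.

If $s\ge s^*$, then (3.4) gives $Z_{p,q}\ge1$. If $s<s^*$, it gives $Z_{p,q}<1$ once $N\gamma(s)>1$. This proves 1).

For 2), let $c$ attain $R$; then $c>0$. Let $r_N$ be the product (2.2) for the first $N$ steps. On $S_c$ each factor has modulus at most $\max\{\tan\Phi,\cot c\}$. Fatou's lemma and (3.5) give

$$\int\limsup_N\frac{\log|r_N|}N\,d\sigma_c\ \ge\ \limsup_N\int\frac{\log|r_N|}N\,d\sigma_c>0.$$

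Hence $r_N(\mu)$ is unbounded for some $\mu\in S_c$. Take $W=1$, $T=\mu$ and any nonzero initial error. Q.E.D.

Lemma 3.2 characterizes optimal angles for a finite cycle. For long runs they can be replaced by an explicit distribution. Put $u=-\cot2\phi$, and let $u_c,u_\Phi$ be its values at $\phi=c,\Phi$. For $0<c<\Phi$ define a measure on $c<\phi<\Phi$, and its mass, by

$$d\tau_c=\frac1\pi\sqrt{\frac{u-u_c}{u_\Phi-u}}\,\frac{du}{\sqrt{1+u^2}},\qquad M(c)=\int d\tau_c. \tag{3.6}$$

The function $M$ is continuous and decreases strictly from $\infty$ to $0$.

**Theorem 3.3.** Let $0<s<1$. Define $c_s$ by $M(c_s)=(1-s)/s$, and put

$$c^*=\max\{\phi_0,c_s\},\qquad\nu=s\,\tau_{c^*}+\big(1-s-sM(c^*)\big)\sigma_{c^*}.$$

Then $c^*$ attains the minimum in (3.1). Suppose that, in a sequence of angles in $[0,\Phi]$, the proportion of zeros tends to $s$ and the nonzero angles have limiting distribution $\nu/(1-s)$. Then the products $r_N$ for the first $N$ steps satisfy

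$$\lim_{N\to\infty}\ \max_{[\mu_{\min},\mu_{\max}]}|r_N|^{1/N}=e^{-\gamma(s)}.$$

*Proof.* The measure $\nu$ is positive and has mass $1-s$. Put $t=\log\tan\phi$ and $t'=\log\tan\alpha$. Then $u=\sinh t$ and

$$\frac\partial{\partial t}\log|\tan(\phi-\alpha)|=\frac{\cosh t'}{\sinh t-\sinh t'}.$$

The $t$-derivative of $t+\int\log|\tan(\phi-\alpha)|\,d\tau_c(\alpha)$ is therefore

$$1+\frac1\pi\,{\rm p.v.}\!\int_{u_c}^{u_\Phi}\sqrt{\frac{v-u_c}{u_\Phi-v}}\,\frac{dv}{u-v}.$$

Write $v-u_c=(u-u_c)-(u-v)$ and apply (3.2). The derivative is $0$ for $c<\phi<\Phi$, and it is $\sqrt{(u_c-u)/(u_\Phi-u)}>0$ for $\phi<c$.

Together with Lemma 3.1, this shows that

$$h(\phi)=s\log\tan\phi+\int\log|\tan(\phi-\alpha)|\,d\nu(\alpha)$$

equals a constant $h^*$ on $[c^*,\Phi]$. If $c^*>\phi_0$, then $\nu=s\tau_{c^*}$ and $h$ increases on $(0,c^*)$. So $h\le h^*$ on $[\phi_0,\Phi]$ in all cases. For $c\in[\phi_0,\Phi)$, Lemma 3.1 now yields

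$$h^*\ge\int h\,d\sigma_c\ge-s\,\ell(c)-(1-s)\kappa(c),$$

with equality throughout at $c=c^*$. Thus $c^*$ is a minimizer and $h^*=-\gamma(s)$.

The lower limit is at least $e^{-\gamma(s)}$ by (3.5) with $c=c^*$. For the upper limit, let $\tan\phi_N$ maximize $|r_N|$, and take any subsequence along which $\phi_N\to\phi$. The kernel $\max\{\log|\tan(\phi-\alpha)|,-L\}$ is continuous on $[0,\Phi]^2$. Using weak convergence and then letting $L\to\infty$, we find along this subsequence that

$$\limsup N^{-1}\log|r_N(\tan\phi_N)|\le h(\phi)\le-\gamma(s).$$

Q.E.D.

If $W$-steps cost nothing, the relevant quantity is the rate per rotated solve, $\gamma(s)/(1-s)$.

**Corollary 3.1.** Let $\mu_{\max}>1$ and $\tan c_0=\max\{\mu_{\min},1/\mu_{\max}\}$. Then

$$\max_{0\le s<1}\frac{\gamma(s)}{1-s}=\kappa(c_0).$$

Thus free $W$-steps are worth exactly as much as deleting the part of the interval below $1/\mu_{\max}$. They improve this rate if and only if $\mu_{\min}\mu_{\max}<1$.

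*Proof.* Since $\ell(c_0)\le0$, (3.1) gives $\gamma(s)\le(1-s)\kappa(c_0)$. Since $\kappa$ increases strictly, $\gamma(0)=\kappa(\phi_0)$. This settles the case $c_0=\phi_0$. Otherwise $\ell(c_0)=0$ and $\kappa(c_0)>\gamma(0)$, and Theorem 3.3 gives equality at $s=1/(1+M(c_0))$. Q.E.D.

We turn to large $\mu_{\max}$. Let $k'=\sqrt{1-k^2}$, let $E$ be the complete elliptic integral of the second kind, and put

$$\Lambda=\max_{0<k<1}\sqrt{kk'}\,K(k)=1.4289\ldots$$

The logarithmic derivative of $\sqrt{kk'}K$ is $(2E-K)/(2kk'^2K)$. The maximum is therefore attained at the unique root $k_0=0.9089\ldots$ of $K=2E$. The same modulus governs rational approximation of $e^{-x}$ on $[0,\infty)$ [19].

**Theorem 3.4.** Let $\mu_{\min}=0$ and $\mu_{\max}\to\infty$. Then

1) $\displaystyle\gamma(s)\sim\frac{(1-2s)\pi^2}{4\log\mu_{\max}}$ for each fixed $s\in[0,\frac12)$;

2) $\displaystyle2\gamma(\tfrac12)\sim\frac{\pi}{\Lambda\sqrt{\mu_{\max}}}$;

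3) $\displaystyle s^*-\frac12\sim\frac1{2\Lambda\sqrt{\mu_{\max}}}$.

*Proof.* Put $\varepsilon=\frac\pi2-\Phi\sim1/\mu_{\max}$, and recall that $K(\cos\varepsilon)\sim\log(1/\varepsilon)$.

1) Since $\ell\ge-\kappa$, we have $\gamma(s)\ge(1-2s)\kappa(0)$, and $\kappa(0)\sim\pi^2/(4\log(1/\varepsilon))$. For the reverse bound take $c=\varepsilon\log(1/\varepsilon)$. Then $\kappa(c)\sim\kappa(0)$, $\cos\delta\to0$ and $\sin\psi=\sin(\varepsilon-c)/\sin(\varepsilon+c)\to-1$. Hence $\ell(c)/\kappa(c)\to-1$.

2) Put $J=K(\cos\delta)+F(\psi,\cos\delta)$. Then

$$2\gamma(\tfrac12)=\min_{0<\delta\le\Phi}\frac{\pi J}{2K(\sin\delta)},\qquad1-R=\min_{0<\delta\le\Phi}\frac J{K(\cos\delta)}.$$

The number $J$ is the integral of the integrand in (3.3) from $\Phi+c$ to $\pi-\delta$. Replacing $y$ by $\pi-\delta-y$ gives

$$J=\int_0^{2\varepsilon}\frac{dy}{\sqrt{\sin y\,\sin(2\delta+y)}}\ \ge\ \frac{2\sqrt\varepsilon}{\sqrt{\sin\delta\cos\delta+\varepsilon}}. \tag{3.7}$$

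Here we used $\sin y\le y$ and $\sin(2\delta+y)\le\sin2\delta+2\varepsilon$. For fixed $\delta\in(0,\frac\pi2)$, the ratio of the two sides tends to $1$. Since $K(\sin\delta)\le K(\cos\varepsilon)$,

$$\frac J{K(\sin\delta)}\ge\frac{2\sqrt\varepsilon}{\Lambda+\sqrt\varepsilon\,K(\cos\varepsilon)}\sim\frac{2\sqrt\varepsilon}\Lambda. \tag{3.8}$$

The choice $\sin\delta=k_0$ attains this bound asymptotically, which proves 2).

3) For $\delta\ge\varepsilon$, the bound (3.8) also holds with $K(\cos\delta)$ in place of $K(\sin\delta)$. It is attained asymptotically at $\cos\delta=k_0$. For $\delta<\varepsilon$, (3.7) gives $J>1$, and for small $\varepsilon$

$$K(\cos\delta)=\int_0^{\pi/2-\delta}\frac{dy}{\sqrt{\sin y\,\sin(2\delta+y)}}\le J+\int_{2\varepsilon}^{\pi/2}\frac{dy}{\sin y}=J+\log\cot\varepsilon.$$

So $J/K(\cos\delta)\ge1/(1+\log\cot\varepsilon)$ there, which is of larger order than $\sqrt\varepsilon$. Hence $1-R\sim2\sqrt\varepsilon/\Lambda$. Finally, $s^*-\frac12=(1-R)/(2+2R)$. Q.E.D.

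**Corollary 3.2.** Let $\mu_{\min}=0$ and $\varepsilon=\operatorname{arccot}\mu_{\max}$.

1) The best fixed LME-HS parameter for the admissible systems is the root $\theta\in(\varepsilon,\frac\pi2)$ of $\sin^2\theta=\sin(2\varepsilon-\theta)$. It gives $Z_{1,1}=(1-\sin\theta)/(1+\sin\theta)$, and $-\log Z_{1,1}\sim4/\mu_{\max}$ as $\mu_{\max}\to\infty$.

2) Let $0<\eta<1$. Let $q$ be the least number of LME-HS iterations, with preassigned varying parameters, that reduces the $W$-norm of the error by the factor $\eta$ for all admissible systems. Then

$$\frac{\log(1/\eta)}{2\gamma(\frac12)}\le q\le\left\lceil\frac{1+\log(1/\eta)}{2\gamma(\frac12)}\right\rceil,$$

where $1/(2\gamma(\frac12))\sim(\Lambda/\pi)\sqrt{\mu_{\max}}$ as $\mu_{\max}\to\infty$.

*Proof.* We have

$$\tan\phi\,\tan(\phi-\alpha)=\frac{\cos\alpha-\cos(2\phi-\alpha)}{\cos\alpha+\cos(2\phi-\alpha)}.$$

The two maxima in Lemma 3.2 occur at $\phi=\alpha/2$ and $\phi=\Phi$. The first increases with $\alpha$ and the second decreases. They agree when $\cos^2\alpha=\cos(2\Phi-\alpha)$, which is the stated equation for $\theta=\frac\pi2-\alpha$. That equation forces $\theta<2\varepsilon$, and then $\theta=2\varepsilon+O(\varepsilon^2)$. This proves 1). Part 2) follows from (3.4) with $p=q$ and Theorem 3.4. Q.E.D.

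**Remark 3.2.** The parameter in [10, Corollary 3.1] balances the two extreme eigenvalues and equals $\varepsilon$ when $\mu_{\min}=0$. The parameter above differs from it because it also controls the interior of the interval.

## 4 Numerical example

We evaluate the formulas for the structural dynamics problem in [10, Example 2]. There $W=D-\pi^2I$ and $T=10\pi I+0.02D$, where $D$ is the five-point negative Laplacian on an $m\times m$ grid in the unit square. For $m\ge8$ the eigenvalues of $D$ exceed $19.5$. All these systems are therefore admissible for the interval $[0,2+\sqrt3]$, which has $\Phi=5\pi/12$.

For this interval the threshold is exactly

$$s^*=\tfrac34.$$

To see this, take $c=\pi/3$, so that $u_c=1/\sqrt3$ and $u_\Phi=\sqrt3$. The substitution $v=((\sqrt3u-1)/2)^3$ turns (3.6) into

$$M(c)=\frac1{3\pi}\int_0^1\frac{dv}{\sqrt{v(1-v)}}=\frac13.$$

By Theorem 3.3, this $c$ is a minimizer for $s=\frac34$. Here $k^2=\cos^2\delta=(2+\sqrt3)/4$ and $-\sin\psi=\sqrt3-1$. The latter number solves the classical trisection equation $k^2y^4-2k^2y^3+2y-1=0$, whose only root in $(0,1)$ is $\operatorname{sn}(K/3)$. Hence $\ell(c)=-\kappa(c)/3$ and $\gamma(\frac34)=0$.

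So no cycle with three $W$-steps per rotated step converges for all systems admissible for this interval, while every smaller rational ratio can be achieved.

Table 1 lists rounded values of the formulas for this interval. They are worst-case factors, not measurements. For varying angles they are the limits for long cycles.

**Table 1.** Worst-case convergence factors on $[0,2+\sqrt3]$.

| Method | $s$ | per solve | per rotated solve |
|---|---|---|---|
| E-HS, best fixed angle | $0$ | 0.767 | 0.767 |
| LME-HS, parameter formula of [10] | $1/2$ | 0.767 | 0.589 |
| LME-HS, Corollary 3.2, part 1) | $1/2$ | 0.675 | 0.456 |
| Zolotarev angles | $0$ | 0.404 | 0.404 |
| Share from Corollary 3.1 | $0.457$ | 0.513 | 0.293 |
| LME-HS, angles of Theorem 3.3 | $1/2$ | 0.544 | 0.296 |
| Threshold | $3/4$ | 1 | 1 |

## 5 Conclusions

For preassigned angles and spectra in a given interval, we have determined the best worst-case contraction of every lopsided E-HS cycle to within the factor $e$. When $\mu_{\min}=0$ and $\mu_{\max}$ is large, the asymptotic number of steps per digit has order $\log\mu_{\max}$ for any fixed share below one half, and order $\sqrt{\mu_{\max}}$ at one half. For any fixed share above one half, convergence can no longer be guaranteed. The alternation used by LME-HS is thus the critical case.

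The results count solves in exact arithmetic, and each distinct angle needs its own factorization or inner iteration. The lower bounds concern products of the steps (2.1). They do not apply to adaptively chosen angles, to Krylov acceleration, or to other splittings such as PMHSS.
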